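# Minimum-Cost Flows Over Time Below the Maximum Value: Tight Bounds on the Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schlöter and Weismantel showed that, for large time horizons, some maximum flow over time of minimum cost is repeated, that is, constant on every arc away from the two ends of the horizon. We show that this fails for smaller flow values, already in a network with four arcs, and we determine what replaces it. In discrete time, with integral data and nonnegative costs, every feasible value has a fractional optimal solution that is periodic outside initial and final intervals of pseudo-polynomial length. If the transit times sum to at most $N$, the worst-case period is exactly $N$ for a single arc and exactly Landau's function $g(N)=e^{(1+o(1))\sqrt{N\ln N}}$ for the whole flow.

## 1 Introduction

A transport plan for a long time horizon is easiest to describe and to operate if it settles into a steady state. This paper asks how far a cheapest plan can be from doing so.

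**Maximum Flows Over Time.** A *flow over time network* consists of a directed graph $D=(V,A)$, a source $s$, a sink $t$, integral capacities $u\ge1$ and integral transit times $\tau\ge0$. Time is discrete and runs from $1$ to the horizon $T$. A flow over time $f$ specifies the amount $f(a^\theta)$ that enters arc $a$ at time $\theta$. These amounts are real unless we call $f$ integral. We write $v_{\max}$ for the largest possible flow value.

We say that $f$ has *period $p$ on $a$ during* an interval $I$ if $f(a^\theta)=f(a^{\theta+p})$ whenever $\theta,\theta+p\in I$. If this holds for all arcs, then $f$ has *period $p$ during $I$*. A flow with period $1$ is *repeated*. Ford and Fulkerson [5] construct a flow of value $v_{\max}$ that is repeated except near times $1$ and $T$.

**Minimum-Cost Flows Over Time.** Now let the arcs have integral costs $c\ge0$, and ask for a cheapest flow over time of a given value $v\in[0,v_{\max}]$. This problem is NP-hard [9], and Kamiyama [8] recently proved it PP-hard in a fixed graph. Fleischer and Skutella [4] showed that waiting at intermediate nodes does not reduce the optimal cost.

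Schlöter and Weismantel [12] ask whether every such problem has a repeated optimal solution. Their theorem gives a positive answer for $v=v_{\max}$ and large $T$, for costs of any sign. They add that smaller values follow directly from this case. Orlin's infinite-horizon model [11] points the same way. There, with a fixed amount of flow in transit, the least average cost is attained by a fractional flow that is the same in every time step.

**Our Contribution.** The answer to the general question is no, so the theorem of [12] does not extend to smaller values. Put

$$N=\sum_{a\in A}\tau(a),\qquad W=\sum_{a\in A}u(a)\tau(a),\qquad \Lambda=|V|+\sum_{a\in A}\bigl(u(a)+\tau(a)+c(a)\bigr),$$

and assume $N\ge1$. Landau's function $g(n)$ is the largest least common multiple of positive integers whose sum is at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [10].

**Theorem 1.** *The following hold even if flows may be fractional and may wait at nodes. All networks are acyclic and have nonnegative costs.*

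*(a) For all integers $L\ge2$ and $U\ge1$ there is a network with four arcs, $N=L$ and $W=LU$ that has the following property. If $T>L$ is not a multiple of $L$ and $v_{\max}-W<v<v_{\max}$, then no optimal solution of value $v$ is repeated during any $2L$ consecutive points of $[1,T-L]$.*

*(b) For every $n\ge2$ there is a network with unit capacities and $N\le n$ such that, for every $T>1$ with $T\equiv1\pmod{g(n)}$, some integral value $v$ has the following property. If an optimal solution of value $v$ has period $p$ during $p+n$ consecutive points of $[1,T-n]$, then $g(n)$ divides $p$. In another such network the same holds for the period on a single arc, with $n$ in place of $g(n)$.*

We prove that nothing worse can happen.

**Theorem 2.** *There is a polynomial $P$ such that the following holds with $K=P(\Lambda)$. For every network with $c\ge0$, every $T>2K$ and every real $v\in[0,v_{\max}]$, there is an optimal solution $f$, possibly fractional, such that during $[K,T-K]$:*

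*(a) $f$ has a period of at most $N$ on each arc, and $f$ has a period of at most $g(N)$;*

*(b) if $v\le v_{\max}-W$, then $f$ is repeated.*

By Theorem 1, none of the three quantities $N$, $g(N)$ and $W$ in Theorem 2 can be lowered. Together with [12], this shows that for large $T$ repetition can fail only in the window $v_{\max}-W<v<v_{\max}$, and that it can fail throughout this window. There is also an integral version.

**Theorem 3.** *Under the assumptions of Theorem 2, let $v$ be an integer. Then some integral optimal solution $f$ satisfies one of the following.*

*(i) $f$ has a period of at most $g(2N)$ during $[K,T-K]$.*

*(ii) Removing at most $K$ consecutive points from $[K,T-K]$ leaves at most two intervals, and $f$ is repeated during each of them.*

Alternative (ii) is needed already for a single arc with $u=\tau=1$, large $T$ and $v=\lfloor T/4\rfloor$. By Theorem 1(b), the bound $g(2N)$ cannot be lowered below $g(N)$. We do not optimize $K$, and Theorems 2 and 3 do not cover negative costs.

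The lower bound rests on a simple effect. Giving up one unit of value allows one more unit to be in transit, so a cheap arc of transit time $L$ can be used once every $L$ steps. If $L$ does not divide $T$, some residue classes modulo $L$ contain more time points than others, and they are strictly preferred. The upper bound has two ingredients.

1. The arcs of zero reduced cost form *blocks*. The time expansion of a block splits into residue classes, and each class conserves its amount of flow in transit. This amount is the only obstacle to joining two flows (Lemma 6).
2. Close to $v_{\max}$, an optimal flow exchanges only a bounded amount between classes. These exchanges can be performed one at a time near the start (Lemma 7). Each synchronizes only two periods, which is why $K$ is polynomial in $\Lambda$ although $g(N)$ is not.

We take from [12] the partition of the nodes by minimum cuts and the lifting of residual cycles. The static program in Section 7 and the rounding in Lemma 5(b) follow ideas of Orlin [11]. Blocks and their cyclicity are modeled on the critical graph of max-plus algebra [3, 7].

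## 2 Preliminaries

**The Time-Expanded Network and Flows.** Layer $\theta\in\{1,\dots,T\}$ contains a copy $w^\theta$ of every node $w$. An arc $a=(w,w')$ has copies $a^\theta=(w^\theta,w'^{\,\theta+\tau(a)})$ for $1\le\theta\le T-\tau(a)$, with the capacity and cost of $a$. A flow over time is a flow in this network that is conserved at all copies of nodes other than $s$ and $t$. Its value $|f|$ is the net outflow of the copies of $s$. Waiting is allowed only in Section 3. Parallel arcs are allowed.

For a function $x$ on arcs or arc copies we write $c(x)=\sum c(a)x(a)$, and likewise for other weights. For $x$ on $A$, the function $\hat x$ has value $x(a)$ on every copy of $a$. In residual networks, backward arcs have negated cost and transit time. A residual walk *lifts* to the time expansion, where it changes the layer by its transit time.

Paths and cycles are simple, so their transit times lie in $[-N,N]$. Every walk splits into a path and cycles. This gives the following.

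**Observation 1.** *In a residual network without cycles of negative transit time, every walk has transit time at least $-N$.*

We use three standard facts.

**(F1)** Flow polytopes with integral data are integral [1]. Hence the optimal cost $\mathrm{OPT}(v)$ is convex in $v$ and linear on each interval $[k-1,k]$ with $k\in\mathbb Z$. Its slope $M_k=\mathrm{OPT}(k)-\mathrm{OPT}(k-1)$ is a nonnegative integer.

**(F2)** A difference $f'-f$ decomposes into paths and cycles of the residual network of $f$ that use each arc in one direction only [1]. We call such a decomposition *conformal*. Adding any subset of its pieces to $f$ respects the capacities. If $f'-f$ is integral, each piece can be taken to carry one unit.

**(F3)** Let $T>N$, and let $x$ be a static $s$-$t$ flow with no flow on cycles; we call such a flow *acyclic*. Repeating its paths for as long as possible gives the *temporally repeated flow* of $x$. It has value $T|x|-\tau(x)$ and equals $\hat x$ on all $a^\theta$ with $N<\theta\le T-N$. Let $\nu$ be the maximum static flow value, and let $x^F$ be an integral acyclic maximum flow that minimizes $\tau$ among all maximum flows. Then $v_{\max}=T\nu-\tau(x^F)$ [5].

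**Conventions.** A quantity is *small* if its absolute value is bounded by a polynomial in $\Lambda$ that does not depend on the network, on $T$ or on $v$. We write $X\approx Y$ if $X-Y$ is small. In Sections 5–7 we assume that $T$ exceeds the finitely many small bounds that occur. The polynomial $P$ is chosen last.

Since $c\ge0$, only flow on $s$-$t$ paths of the time-expanded network is needed. For the upper bounds we therefore assume that no arc enters $s$, that no arc leaves $t$, and that every node lies on an $s$-$t$ walk. The proofs use $N$, $W$ and $\Lambda$ only as upper bounds, so deleting the other nodes and arcs does no harm.

## 3 The Lower Bound

The network $H(L,U)$ has nodes $s,w,w',t$ and four arcs of capacity $U$:

| arc | transit time | cost |
|---|---|---|
| $(s,w)$ | $0$ | $0$ |
| *fast* arc $(w,w')$ | $0$ | $L$ |
| *slow* arc $(w,w')$ | $L$ | $0$ |
| $(w',t)$ | $0$ | $0$ |

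Here $v_{\max}=UT$. For a flow over time, let $y(I)$ be the amount that enters the slow arc during $I$, and let $Y=y([1,T-L])$. A flow of value $v$ costs $L(v-Y)$.

**Lemma 4.** *Let $T=qL+\rho$ with $q\ge1$ and $1\le\rho<L$. Every flow over time in $H(L,U)$ of value $UT-\delta$, with or without waiting, satisfies*

$$Y\le(q-1)\delta+\min\{\delta,\rho U\}.\tag{1}$$

*If $\delta\le LU$, equality is attained without waiting. Equality implies*

$$\begin{aligned}y([iL+1,iL+\rho])&=\min\{\delta,\rho U\}&&(0\le i\le q-1),\\ y([iL+1,iL+L])&=\delta&&(0\le i\le q-2).\end{aligned}\tag{2}$$

*Proof.* By time $\theta$ at most $U\theta$ units have left $s$, and $y([\theta-L+1,\theta])$ of them are still on the slow arc. At most $U(T-\theta)$ units reach $t$ after time $\theta$. Hence $y(I)\le\delta$ for every interval $I$ of at most $L$ points.

Fix $i\in\{0,\dots,q-1\}$. The interval $[1,T-L]$ splits into $i$ intervals of $L$ points, the interval $[iL+1,iL+\rho]$, and $q-1-i$ further intervals of $L$ points. This proves (1). In the case of equality every part is tight for every $i$, which gives (2).

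For attainment, choose $d_1,\dots,d_L\in[0,U]$ with sum $\delta$ and $d_1+\dots+d_\rho=\min\{\delta,\rho U\}$. At each time $\theta\equiv r\pmod L$, send $U-d_r$ along the fast path. If $\theta\le T-L$, also send $d_r$ along the slow path. This respects the capacities and has value $UT-\delta$. The amount $d_r$ is sent $q$ times if $r\le\rho$ and $q-1$ times otherwise, so (1) is tight. ∎

*Proof of Theorem 1.* (a) Take $H(L,U)$ and $0<\delta<LU$. Every optimal solution satisfies (2), and $\min\{\delta,\rho U\}/\rho>\delta/L$. So the flow on the slow arc is not constant on any interval $[iL+1,iL+L]$ with $0\le i\le q-2$. Any $2L$ consecutive points of $[1,T-L]$ contain such an interval.

(b) Choose $L_1,\dots,L_k\ge2$ with sum at most $n$ and least common multiple $g(n)$. Take the networks $H(L_i,1)$, identify their sources, and identify their sinks. Write $T=q_iL_i+1$ and let $v=k(T-1)$.

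Suppose that the $i$-th network carries $T-\delta_i$ units, so $\delta_i\ge0$ and $\sum_i\delta_i=k$. By (1), the total cost is at least

$$\sum_iL_i\bigl(T-q_i\delta_i-\min\{\delta_i,1\}\bigr)=T\sum_iL_i-(T-1)k-\sum_iL_i\min\{\delta_i,1\}.$$

The right-hand side is minimized only by $\delta_1=\dots=\delta_k=1$, and Lemma 4 attains it there. So every optimal solution has all $\delta_i=1$ and satisfies (2) in each of the networks. The $i$-th slow arc thus carries one unit at the times $\theta\equiv1\pmod{L_i}$ in $[1,T-L_i]$, and nothing at other times.

Given $p+n$ consecutive points of $[1,T-n]$, one of the first $n$ satisfies $\theta\equiv1\pmod{L_i}$. Period $p$ forces $\theta+p\equiv1\pmod{L_i}$. Hence every $L_i$ divides $p$. For the statement on a single arc, take $k=1$ and $L_1=n$. ∎

After subdividing arcs, the network in (b) has $O(n)$ arcs and all its data lie in $\{0,1\}$. The proof is unchanged.

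## 4 The Gluing and the Rearrangement Lemma

In this section, flows are deviations from a fixed static flow and may be negative. We consider graphs with transit times and small integral bounds $\ell(a)\le0\le u(a)$, where $\ell(a)<u(a)$. They have at most $|V|$ nodes and a small number of arcs. Their arcs, paths and cycles have transit time at most $N$ in absolute value, whichever way the arcs are traversed. We expand them over all layers $\theta\in\mathbb Z$.

Let $J$ be an interval of at least $N$ layers. A *trajectory on $J$* assigns a value within the bounds to every arc copy with an end in $J$, and conserves flow at every node in $J$. Copies with tail before $J$ are *entering*, and copies with head after $J$ are *leaving*.

**Blocks and Classes.** Such a graph is a *block* if the residual network of the zero flow is strongly connected. The residual network of every feasible circulation is then strongly connected as well.

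The *cyclicity* $L$ is the greatest common divisor of the transit times of the cycles in such a residual network. There are integers $o(w)$ with $\tau(a)\equiv o(w')-o(w)\pmod L$ for all residual arcs $a=(w,w')$. Every arc is residual in some direction, so the congruence holds for all arcs. In particular, $L$ does not depend on the circulation.

If $L=0$, the congruences are equations. The expansion then splits into disjoint copies of the block, called *slices*. Layers within a slice differ by at most $N$.

If $L\ge1$, the expansion splits into $L$ *classes* according to $\theta-o(w)\bmod L$. The *volume* of a trajectory in a class is the sum of its values on the copies $a^i$ of that class with $i\le\theta<i+\tau(a)$. By conservation it does not depend on $\theta$. For a static circulation $y$, shifting by one layer preserves $\hat y$ and permutes the classes cyclically. So $\hat y$ has volume $\tau(y)/L$ in each class.

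Let $y^-$ and $y^+$ be integral feasible circulations of least and greatest transit time, and put $m^\pm=\tau(y^\pm)/L$. These are integers. We have $m^-<m^+$ because some residual cycle has nonzero transit time. For $m\in[m^-,m^+]$, let $y_m$ be the convex combination of $y^-$ and $y^+$ with $\tau(y_m)=Lm$. We call $\hat y_m$ the *standard trajectory* of volume $m$.

**Lemma 5.** *Fix a class of a block with $L\ge1$.*

*(a) Every trajectory has volume in $[m^-,m^+]$.*

*(b) For every integer $m\in[m^-,m^+]$, the class has an integral trajectory on $\mathbb Z$ of volume $m$ whose period is the transit time of a cycle of the block.*

*(c) Let $z$ be a node of the class, and let $m$ be an integer with $m^-\le m<m^+$. There is an assignment within the bounds that has net outflow $1$ at $z$, conserves flow elsewhere, and has volume $m$ before $z$ and $m+1$ after $z$. The same holds with net outflow $-1$ and the two volumes exchanged.*

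*Proof.* (a) Let $h$ be a trajectory on $J$. Decompose $h-\hat y^-$ conformally into cycles and paths with ends outside $J$. If the volume of $h$ is less than $m^-$, one of the paths leads from above $J$ to below $J$. Its transit time is less than $-N$. This contradicts Observation 1 for the residual network of $y^-$. The upper bound is symmetric.

(b) Decompose $y^+-y^-$ conformally into unit cycles $B_1,B_2,\dots$. All have nonnegative transit time. For some $i$ with $\tau(B_i)>0$, the circulation $y=y^-+B_1+\dots+B_{i-1}$ satisfies $\tau(y)\le Lm\le\tau(y)+\tau(B_i)$. The lifts of $B_i$ form $\tau(B_i)$ disjoint two-way infinite paths, $\tau(B_i)/L$ of them in our class. Each has volume $1$ and period $\tau(B_i)$. Add $m-\tau(y)/L$ of them to $\hat y$.

(c) The residual network of $y^-$ is strongly connected and has a cycle $B$ with $\tau(B)>0$. Starting at $z$, lift a path to $B$ with the fewest arcs and then go around $B$ forever. Adding this infinite path to $\hat y^-$ proves the claim for $m=m^-$. The same construction with $y^+$ and a cycle of negative transit time proves it for $m=m^+-1$. Convex combinations give the other values of $m$. For net outflow $-1$, use infinite paths that end at $z$. ∎

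**Lemma 6 (Gluing Lemma).** *There is a small $\Gamma\ge N$ with the following property. Let $h$ and $h'$ be trajectories of equal volume in a class, on an interval $J$ with $|J|\ge\Gamma$. Then some trajectory on $J$ agrees with $h$ on the entering copies and with $h'$ on the leaving copies.*

*Proof.* By Lemma 5(a), there is a standard trajectory $\hat y$ of the same volume. It suffices to treat $h'=\hat y$. The general case follows by applying this to the first half of $J$, and its time reversal to the second half.

Let $G$ be the residual network of whichever of $y^-,y^+$ is closer to $y$. Every arc of $G$ has residual capacity at least $1/2$ with respect to $y$. Put $\Delta=N^2+|V|N$.

Suppose first that $G$ belongs to $y^-$. We claim that for nodes $w^\theta$ and $w'^{\,\theta'}$ of the class with $\theta'\ge\theta+\Delta$, some lifted walk of $G$ leads from the first to the second within the layers $[\theta-N,\theta'+N]$. Take a walk from $w$ to $w'$ that visits all nodes and has transit time at most $|V|N$. The missing transit time is a multiple of $L$ and at least $N^2$. The transit times of the cycles of $G$ lie in $[0,N]$ and have greatest common divisor $L$. By Schur's bound on the Frobenius number [2], the missing time is a nonnegative integral combination of them. Insert these cycles into the walk. Observation 1 bounds the layers visited. If $G$ belongs to $y^+$, the claim holds with time reversed.

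Let $Z$ be the set of nodes of the class in $J$. For $z\in Z$, let $d(z)$ be the inflow of $h-\hat y$ into $z$ on entering copies. Then $d$ vanishes outside the first $N$ layers of $J$, the sum $\sum_z|d(z)|$ is small, and $d(Z)=0$ because the volumes agree. We need a flow with net outflows $d$ in the residual network of $\hat y$ on $Z$.

Suppose that there is none. By Gale's theorem [6], some $X\subseteq Z$ satisfies

$$d(X)>\operatorname{cap}(X),\tag{3}$$

where $\operatorname{cap}(X)$ is the residual capacity from $X$ to $Z\setminus X$. Fewer than $2d(X)$ lifted arcs of $G$ lead from $X$ to $Z\setminus X$. For a suitable small $\Gamma$, there is therefore an interval $J'\subseteq J$ of $4N+\Delta$ layers that avoids the tails of these arcs and the first $N$ layers of $J$.

Divide $J'$ into consecutive parts with $N,N,\Delta,N,N$ layers. If $G$ belongs to $y^-$ and $X$ meets the second part, then by the claim $X$ contains all nodes of $Z$ in the fourth part. If $G$ belongs to $y^+$, the two parts exchange roles. In either case there is an interval $I\subseteq J'$ of $N$ layers in which $X$ contains no node of $Z$ or every node of $Z$.

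Let $Z'$ be the part of $Z$ below $I$. It contains the support of $d$, and no arc copy jumps from $Z'$ over $I$. Consider $h-\hat y$ on the copies with both ends in $Z$. It respects the residual capacities and has net outflow $d(z)$ at each $z\in Z'$.

- If $X$ has no node in $I$, this flow sends a net amount $d(X)$ out of $X\cap Z'$. Every residual arc that leaves $X\cap Z'$ also leaves $X$.
- If $X$ has every node in $I$, this flow sends a net amount $d(X)$ into $Z'\setminus X$. Every residual arc that enters $Z'\setminus X$ comes from $X$.

Both cases contradict (3). ∎

For the next lemma, consider a graph whose nodes are partitioned into blocks. The arcs of the blocks are *critical* and have cost $\bar c=0$. Every other arc is *noncritical*. We require that it is residual for the zero flow in exactly one direction, and that it has positive cost $\bar c$ in that direction.

**Lemma 7 (Rearrangement Lemma).** *Let $h$ be an integral trajectory of this graph on $J$. Suppose that the sum of $|h|$ over the noncritical copies is at most a small number $R$. Then there are integers $m(\kappa)\in[m^-,m^+]$, one for each class $\kappa$, with the following property. For any trajectories $h_\kappa$ on $\mathbb Z$ of volumes $m(\kappa)$, there is a trajectory $h'$ on $J$ such that:*

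1. *$h'=h$ on the entering and leaving copies, and $\bar c(h')\le\bar c(h)$;*
2. *outside a small number of layers at both ends of $J$, $h'$ equals $h_\kappa$ on each class $\kappa$ and vanishes on all other copies.*

*Proof.* If $|J|$ is small, take $h'=h$. Otherwise, call a copy *outer* if it is noncritical or is an arc of a slice.

*Two quiet intervals.* At most $R$ noncritical copies carry flow. So within a small distance of each end of $J$ there are $\Gamma+2N$ consecutive layers that contain no end of such a copy. On every slice inside these layers, $h$ is a circulation of cost zero, and we replace it by zero. This leaves intervals $J_1$ and $J_2$ of $\Gamma$ layers, one near each end of $J$, that no outer copy with flow touches. On them, $h$ is a trajectory in every class $\kappa$, with integral volumes $m_1(\kappa)$ and $m_2(\kappa)$. We put $m=m_2$.

*Transfers.* Decompose $h$ on the outer copies between $J_1$ and $J_2$ conformally into unit cycles and unit paths. Choose the paths, possibly closed, to have their ends in classes and their inner nodes in slices, and call them *transfers*. All pieces have nonnegative cost.

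Each transfer starts with a noncritical arc, so there are at most $R$ transfers. Each consists of at most $R$ noncritical arcs and at most $R$ subpaths inside slices, so its layers differ by at most $2RN$. By conservation, $m_2(\kappa)-m_1(\kappa)$ is the number of transfers into $\kappa$ minus the number out of $\kappa$.

*Ordering the transfers.* We select and order transfers so that they lead from $m_1$ to $m_2$ and every volume stays in its range $[m^-,m^+]$. Regard the transfers as arcs between classes. Decompose them into cycles, which we discard, and simple paths from classes with $m_1>m_2$ to classes with $m_1<m_2$.

Treat the paths one at a time. The first class of the current path has volume above $m^-$, and the last has volume below $m^+$. Cut the path at its inner classes of volume $m^+$. Perform the resulting sections from last to first, each in its forward order. An inner class of volume $m^+$ then releases a unit before it receives one, which is possible since $m^-<m^+$. Every other inner class receives a unit first.

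*Performing the transfers.* Keep $h$ before $J_1$ and after $J_2$. Within $J_1$, glue $h$ in each class to the standard trajectory of the same volume. After $J_1$, reserve one interval of $2\Gamma+2RN+N^2+1$ layers for each selected transfer, in the chosen order.

Consider a transfer from $\kappa$ to $\kappa'$. Shift it in time by a multiple of the product of the two cyclicities. This product is at most $N^2$, so we can place the transfer strictly between the first and last $\Gamma$ layers of its interval. Its ends remain in $\kappa$ and $\kappa'$, and its cost is unchanged. Balance its two ends with the assignments of Lemma 5(c). In the first and last $\Gamma$ layers of the interval, glue these assignments to the standard trajectories of the old and new volumes. All other classes keep their standard trajectories.

After the last transfer the volumes are $m_2$. Glue to the trajectories $h_\kappa$, follow them until $J_2$, and glue them to $h$ within $J_2$. Between $J_1$ and $J_2$, the only outer copies with flow are those of the shifted transfers. These lie in disjoint intervals, so the bounds are respected. We used each transfer at most once, so the cost has not increased. ∎

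## 5 Overview of the Construction

We treat the values in one interval $[k-1,k]$ at a time, where $1\le k\le v_{\max}$. There are two cases, according to the marginal cost $M_k$. They are analyzed in Sections 6 and 7.

**Lemma 8.** *Suppose that $M_k$ is small. Then, for a small $K$, every $v\in[k-1,k]$ has an optimal solution that is repeated during $[K,T-K]$. For $v\in\{k-1,k\}$, some integral optimal solution satisfies Theorem 3(ii).*

**Lemma 9.** *Suppose that $k\ge v_{\max}-W$. Then $M_k$ is small, or else, for a small $K$, Theorem 2(a) holds for all $v\in[k-1,k]$ and Theorem 3(i) holds for $v\in\{k-1,k\}$. If $k=v_{\max}-W$, then $M_k$ is small.*

*Proof of Theorems 2 and 3.* For $v=0$ take the zero flow. Otherwise let $k=\lceil v\rceil$. If $v\le v_{\max}-W$, then $0\le M_k\le M_{v_{\max}-W}$ by convexity. So $M_k$ is small by Lemma 9, and Lemma 8 applies. If $v>v_{\max}-W$, then Lemma 9 either gives the conclusions directly or shows that Lemma 8 applies. ∎

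## 6 Analysis for Small Marginal Cost

We first replace the value constraint by a reward for each unit of flow.

**Lemma 10.** *Let $M\in\frac12\mathbb Z$ be small. Let $x$ be an integral acyclic static flow that minimizes $c(x)-M|x|$ and, subject to this, $\tau(x)$. Then some integral flow over time that minimizes $c(f)-M|f|$ equals $\hat x$ outside a small number of layers at both ends.*

Such an $x$ exists because removing flow on a cycle increases neither $c$ nor $\tau$.

*Proof.* Identify $s$ with $t$ and subtract $M$ from the cost of the arcs entering $t$. Then $x$ is a minimum-cost circulation. Choose small half-integral potentials whose reduced costs $\bar c$ are nonnegative on its residual network. Every flow over time satisfies $c(f)-M|f|=\bar c(f)$. By the choice of $x$, every residual cycle of negative transit time has reduced cost at least $1/2$.

Let $f$ be an integral minimizer. Comparing it with the temporally repeated flow of $x$ gives $\bar c(f-\hat x)\le R$ for a small $R$.

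At nonterminal nodes, $\hat x$ violates conservation only in the first $N$ layers, where inflow is missing, and in the last $N$ layers, where outflow is missing. Decompose $f-\hat x$ conformally into unit cycles and unit paths with no terminal copy as an inner node. All pieces have nonnegative reduced cost. So we may delete the cycles and the paths between terminal copies, and $f$ remains a minimizer. Every remaining path ends in the first $N$ layers or starts in the last $N$ layers.

A subpath of such a path projects to a residual walk of reduced cost at most $R$. This walk splits into a path and cycles, of which at most $2R$ have negative transit time. The subpath therefore descends by at most $(2R+1)N$ layers. Hence every remaining path lies within $(2R+2)N$ layers of one end. ∎

*Proof of Lemma 8.* Apply Lemma 10 with $M=M_k\pm\frac12$ to obtain $x^\pm$ and $f^\pm$. All slopes of $\mathrm{OPT}$ are integers. Hence both $f^-$ and $f^+$ minimize $c(f)-M_k|f|$, and $|f^-|\le k-1<k\le|f^+|$. Their convex combinations are optimal for all values in between and are repeated outside the two ends.

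For the integral statement, decompose $x^+-x^-$ conformally into unit cycles and unit paths between $s$ and $t$. For each such cycle $B$, both $x^-+B$ and $x^+-B$ are feasible. The choice of $x^\pm$ first gives $c(B)=0$ and then $\tau(B)=0$. So $B$ lifts to cycles.

Take all lifts of these paths and cycles that lie in the interval of layers where $f^\pm=\hat x^\pm$. They form part of a conformal decomposition of $f^+-f^-$. The remainder is supported near the two ends. It decomposes into unit cycles and unit paths between terminal copies, each lying near one end.

Add all pieces to $f^-$ in the following order: first the early remaining pieces, then the lifts by increasing lowest layer, then the late remaining pieces. Each piece changes $c(f)-M_k|f|$ by a nonnegative amount, and these changes sum to zero. So all intermediate flows are minimizers. The value changes by at most one in each step, so one of these flows has value $v$. Away from the two ends, it equals $\hat x^+$ before some time $\theta_0$ and $\hat x^-$ after $\theta_0+N$. ∎

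## 7 Analysis Close to the Maximum Value

Fix $k$ as in Lemma 9, and let $j\in\{k-1,k\}$. The deficit $\delta=v_{\max}-j$ lies in $[0,W+1]$, so $j\approx T\nu$.

### 7.1 The Static Problem

In the residual network of a static maximum flow, let $V_s$ be the set of nodes reachable from $s$. Let $V_t$ be the set of nodes that reach $t$, and let $V_0$ be the rest. These sets do not depend on the maximum flow. Let $A_s,A_0,A_t$ be the sets of arcs inside them. All other arcs are *cut arcs*.

Every maximum flow saturates the cut arcs that point forward in the order $V_s,V_0,V_t$, and vanishes on the other cut arcs. So maximum flows can be combined independently on $A_s$, $A_0$ and $A_t$.

**Observation 2.** *The sets $V_s$ and $V_t$ are strongly connected in the residual network of $x^F$.*

Indeed, from $w\in V_s$ follow a walk of $D$ towards $t$ up to the tail of its first saturated arc. Since $x^F$ is acyclic, backward arcs lead from there to $s$. The argument for $V_t$ is symmetric.

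Let $\tau_0$ equal $\tau$ on $A_0$ and zero elsewhere. For $\beta\ge\tau_0(x^F)$ define

$$\varphi(\beta)=\min\{c(x):x\text{ is a static maximum flow and }\tau_0(x)\le\beta\},$$

and put $\beta_j=\tau_0(x^F)+\delta$.

The maximum flows form an integral polytope whose edges are parallel to cycles. Hence $\varphi$ is convex, nonincreasing and linear between consecutive integers. Each of its nonzero slopes equals $c(B)/\tau_0(B)$ for some cycle $B$. Let $-\lambda$ be its slope on $[\beta_k,\beta_{k-1}]$. Then $\lambda\ge0$ is small and has denominator at most $N$.

Let $x^*$ be an integral maximum flow that minimizes $c_\lambda=c+\lambda\tau_0$. For both values of $j$,

$$c_\lambda(x^*)=\varphi(\beta_j)+\lambda\beta_j.\tag{4}$$

Shortest-path potentials for $c_\lambda$ in the residual network of $x^*$ are small. They make every residual reduced cost either zero or at least $1/N$. Consider the strongly connected components formed by the residual arcs of reduced cost zero. Call an arc *critical* if it has reduced cost zero and both ends in one component. With its critical arcs and the bounds $-x^*$ and $u-x^*$, each component is a block. It lies inside one of $V_s,V_0,V_t$.

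Number the components in topological order with respect to the residual arcs of reduced cost zero. Put $\varepsilon=1/(2N|V|)$ and subtract $i\varepsilon$ from the potentials in the $i$-th component. Call the result $\pi$, and put

$$\bar c(a)=c_\lambda(a)+\pi(w)-\pi(w')\qquad\text{for }a=(w,w').$$

Critical arcs have $\bar c=0$. Every other arc is residual in exactly one direction, and has $\bar c\ge\varepsilon$ in that direction. The blocks do not depend on $j$.

Below we sometimes attach a *terminal loop* to $s$ or $t$. It has transit time $1$, cost $0$ and bounds $\pm W$. It records the cumulative change in the flow through that terminal. A block with a terminal loop has cyclicity $1$.

### 7.2 Bounding the Cost and the Flow in Transit

**Lemma 11.** *$\mathrm{OPT}(j)$ exceeds $T\varphi(\beta_j)$ by at most a small amount.*

*Proof.* Let $x'$ be an acyclic optimal solution for $\varphi(\beta_j)$. Let $x''$ agree with $x'$ on $A_0$ and with $x^F$ elsewhere. This is an acyclic maximum flow with $\tau(x'')\le\tau(x^F)+\delta$. By (F3), its temporally repeated flow has value at least $j$.

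By Observation 2, the arcs $A_s$ with bounds $-x^F$ and $u-x^F$, together with a terminal loop at $s$, form a block. Extend the circulation $x'-x^F$ on $A_s$ to the loop so that its total transit time is zero. It then has the same volume as the zero flow. By Lemma 6, there is a trajectory that changes from zero to this circulation just after layer $2N$ and back to zero just before layer $T-2N$. Each change takes $\Gamma$ layers.

Add this trajectory, without the loop, to the temporally repeated flow. The result is a flow over time of the same value. Do the same on $V_t$. The final flow equals $\hat x'$ outside a small number of layers, so its cost is $\approx Tc(x')$. Scale it down to value $j$. ∎

For a flow over time $f$, let $\operatorname{vol}(\theta)$ be the sum of $f(a^i)$ over all $a\in A_0$ and $i\le\theta<i+\tau(a)$.

We bound this quantity by a cut over time. Let $\operatorname{dist}$ be the distance with respect to $\tau$ in the residual network of $x^F$. That network has no cycle of negative transit time. For $2N\le\theta\le T-2N$ put

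$$\gamma(w)=\begin{cases}\operatorname{dist}(s,w)&w\in V_s,\\ \theta&w\in V_0,\\ T-\operatorname{dist}(w,t)&w\in V_t,\end{cases}$$

and let $X_\theta=\{w^i:i\in\mathbb Z,\ i>\gamma(w)\}$.

**Lemma 12.** *If $|f|=j$ and $2N\le\theta\le T-2N$, then $\operatorname{vol}(\theta)\le\beta_j$. In the case of equality, $f=\hat x^F$ on every copy of a cut arc with exactly one end in $X_\theta$.*

*Proof.* Extend $f$ by zero to all layers in $\mathbb Z$. Its net flow out of $X_\theta$ is $j$.

For $a=(w,w')$ put $\sigma(a)=\gamma(w')-\gamma(w)-\tau(a)$. If $\sigma(a)\ge0$, then $\sigma(a)$ copies of $a$ leave $X_\theta$ and none enters. Otherwise $-\sigma(a)$ copies enter and none leaves. So the net flow of $\hat x^F$, taken on all layers, out of $X_\theta$ is

$$\sum_a\sigma(a)x^F(a)=T\nu-\tau(x^F)=v_{\max}.$$

Subtracting gives

$$\delta=\sum_{a^i\text{ leaves }X_\theta}\bigl(x^F(a)-f(a^i)\bigr)+\sum_{a^i\text{ enters }X_\theta}\bigl(f(a^i)-x^F(a)\bigr).\tag{5}$$

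For $a\notin A_0$, the inequality $\sigma(a)>0$ implies $x^F(a)=u(a)$, and $\sigma(a)<0$ implies $x^F(a)=0$. On $A_s$ and $A_t$ this is the triangle inequality. On cut arcs it follows from $|\operatorname{dist}|\le N$ and the range of $\theta$. So all terms of (5) with $a\notin A_0$ are nonnegative. The terms with $a\in A_0$ sum to $\operatorname{vol}(\theta)-\tau_0(x^F)$. Both statements follow. ∎

**Lemma 13.** *Let $f$ be an integral optimal solution of value $j$. Then $\mathrm{OPT}(j)\approx T\varphi(\beta_j)$, and the two nonnegative quantities*

$$\bar c(f-\hat x^*)\qquad\text{and}\qquad\lambda\sum_{\theta=2N}^{T-2N}\bigl(\beta_j-\operatorname{vol}(\theta)\bigr)$$

*are small.*

*Proof.* The first quantity is nonnegative by the choice of $\pi$, and the second by Lemma 12. Since $\tau_0(f)=\sum_{\theta}\operatorname{vol}(\theta)$, we have

$$c(f)+\lambda\sum_\theta\operatorname{vol}(\theta)=\bar c(f-\hat x^*)+\bar c(\hat x^*)+j\bigl(\pi(t)-\pi(s)\bigr).$$

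Now $\bar c(\hat x^*)\approx T\bar c(x^*)$ and $j\approx T\nu$. So the last two terms sum to $\approx Tc_\lambda(x^*)$. With (4) we obtain

$$c(f)-T\varphi(\beta_j)\approx\bar c(f-\hat x^*)+\lambda\sum_{\theta=2N}^{T-2N}\bigl(\beta_j-\operatorname{vol}(\theta)\bigr).$$

By Lemma 11, the left-hand side is bounded above by a small number. ∎

### 7.3 Proof of Lemma 9

If $\lambda=0$, then $\varphi(\beta_k)=\varphi(\beta_{k-1})$, so $M_k$ is small by Lemma 13. This covers $k=v_{\max}-W$, because then $\beta_k\ge W$ and the constraint on $\tau_0$ is redundant.

Now suppose that $\lambda>0$, so $\lambda\ge1/N$. Let $f$ be an integral optimal solution of value $j$.

*The cut arcs.* By Lemma 13 and integrality, $\operatorname{vol}(\theta)=\beta_j$ for all but a small number of $\theta\in[2N,T-2N]$. Choose two such points $\theta_1,\theta_2$ for which $\theta_1$ and $T-\theta_2$ are small.

Consider a copy of a cut arc with both ends in the layers $(\theta_1,\theta_2]$. If it has an end in $V_s$, it has exactly one end in $X_{\theta_2}$. Otherwise it has exactly one end in $X_{\theta_1}$. By Lemma 12, $f=\hat x^F=\hat x^*$ on all these copies.

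*Rearranging the flow.* Let $J=(\theta_1+N,\theta_2-N]$. Delete the cut arcs, and add terminal loops to the blocks of $s$ and $t$. Put $h=f-\hat x^*$ on the remaining arcs of $D$. Define $h$ on each loop by conservation, starting with zero on its entering copy.

The loop values are integral. They lie in $[-W,W]$, since they compensate the change in the flow in transit on $A_s$ or $A_t$. So $h$ is an integral trajectory on $J$. The sum of $|h|$ over the noncritical copies is at most $\bar c(f-\hat x^*)/\varepsilon$, which is small by Lemma 13.

Apply Lemma 7, and let $f'=f+h'-h$ on the arcs of $D$. The difference $h'-h$ is a finitely supported circulation in the expansion, loops included. Hence $f'$ is a flow over time of value $j$.

The potentials $\pi$ contribute nothing to the cost of a circulation. Also $\tau_0(h'-h)=0$, because $h'-h$ is a circulation on the copies of $V_0$ and transit times are differences of layers. Therefore

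$$c(f')-c(f)=\bar c(h')-\bar c(h)\le0,$$

and $f'$ is optimal.

*Fractional solutions.* Let each $h_\kappa$ be the standard trajectory. During $[K,T-K]$, for a small $K$, the flow $f'$ has period $L$ on the arcs of each block of cyclicity $L\ge1$. It is constant on all other arcs.

For a block $Q$, let $N_Q$ be the sum of the transit times of its arcs from $D$. If $Q$ has cyclicity $L\ge2$, it has no terminal loop, and $L\le N_Q$. Since $\sum_QN_Q\le N$, each of these cyclicities is at most $N$ and their least common multiple is at most $g(N)$.

The periods are the same for $j=k-1$ and $j=k$. By (F1), convex combinations of the two solutions prove Theorem 2(a) for all $v\in[k-1,k]$.

*Integral solutions.* Choose each $h_\kappa$ by Lemma 5(b) instead. Then $f'$ is integral during $[K,T-K]$. The flows over time of value $j$ that agree with $f'$ there form an integral polytope, so one of them is integral and optimal.

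It remains to bound the period. Consider a block $Q$ of cyclicity $L\ge1$ whose classes do not all have period $1$. Its classes have periods $Lq_1,\dots,Lq_L\le N_Q$. Write their least common multiple as a product of pairwise coprime numbers $n_1,\dots,n_L$ with $n_r\mid Lq_r$. Let $L_r$ be the largest divisor of $L$ all of whose prime factors divide $n_r$. Then $n_r\mid L_rq_r$.

The $L_r$ are pairwise coprime divisors of $L$. Those greater than $1$ sum to at most $L$, and so do those equal to $1$. Hence

$$\sum_rn_r\le2L\max_rq_r\le2N_Q.$$

Summing over the blocks, the solution has a period that is the least common multiple of integers with sum at most $2N$. This period is at most $g(2N)$, which proves Theorem 3(i). ∎
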